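# Learnability without approximability: Dual classes that cannot be simplified at any scale

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalization bounds for algorithm configuration are often proved by replacing an algorithm's performance, viewed as a function of its parameters, with a simpler function that is close to it. Balcan, Sandholm, and Vitercik (2020) showed that this is sound when closeness is measured in the $L^\infty$-norm. We study the converse: is every learnable class close to a simpler one? The answer is no at every level of complexity. For every non-increasing function $\varphi$, we construct a one-parameter class whose fat-shattering dimension at each scale $\alpha$ is $O(\varphi(\alpha))$, such that every class within $L^\infty$-distance $0.49$ of it has fat-shattering dimension at least $\varphi(\alpha)$ at scale $\Omega(\alpha)$. An approximation that is barely better than a constant must therefore reproduce the complexity of the class at all scales, however fine.

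It follows that there are learnable classes all of whose approximations have arbitrarily slow rates of uniform convergence. In particular, uniform Donsker classes are not dense among uniform Glivenko–Cantelli classes. It also follows that a class can be learnable at the rate $N^{-1/2}$ and yet be far from every ensemble of classes of bounded pseudo-dimension. Finite versions of these classes occur as the tree sizes of branch-and-bound.

## 1 Introduction

The parameters of a solver are routinely tuned on a training set of problem instances. A generalization bound says how large this set must be before average performance on it predicts performance on new instances. Such bounds depend on the complexity of the class $\mathcal F=\{f_r\}$, where $f_r(x)\in[0,1]$ is the performance of parameter setting $r$ on instance $x$. This class is usually studied through its *dual functions* $f_x^*(r)=f_r(x)$.

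Balcan, Sandholm, and Vitercik (2020) observed that dual functions are often complicated only at a fine resolution. They proved that for any second class $\mathcal G$ and any sample $\mathcal S$, the empirical Rademacher complexities satisfy

$$\widehat{\mathfrak R}_{\mathcal S}(\mathcal F)\le \widehat{\mathfrak R}_{\mathcal S}(\mathcal G)+\frac1{|\mathcal S|}\sum_{x\in\mathcal S}\|f_x^*-g_x^*\|_\infty. \tag{1}$$

By choosing a simple $\mathcal G$, they improved sample complexity bounds for integer programming by factors of up to 700. They also proved that no such inequality holds for the $L^p$-norm with $p<\infty$.

So $L^\infty$-approximability by simple classes is sufficient for learnability. This paper asks whether it is necessary. Is a learnable class always a simple class plus a small perturbation?

There is good reason to expect so. The complexity of a real-valued class is described by its fat-shattering dimension, which gives one number for each scale $\alpha$. An error budget of $\gamma$ ought to make scales far below $\gamma$ irrelevant, and in the textbook examples it does. Bounded Lipschitz functions on a high-dimensional cube are learned slowly, yet they are uniformly $\gamma$-close to a finite class. When a single class of finite pseudo-dimension does not suffice, an average of such classes often does.

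**Our contributions.** We show that this expectation fails for every notion of simplicity given by a bound on the fat-shattering dimension. Fix any non-increasing function $\varphi$. Theorem 4.1 gives a class $\mathcal F$, with one real parameter and piecewise-constant duals, such that for all $\alpha$,

$$\operatorname{fat}_\alpha(\mathcal F)\le 300\,\varphi(\alpha)\qquad\text{and}\qquad \operatorname{fat}_{(1-2\gamma)\alpha/40}(\mathcal G)\ge\varphi(\alpha)$$

whenever $\mathcal G$ is within $L^\infty$-distance $\gamma<1/2$ of $\mathcal F$. The two bounds match up to constant factors in the dimension and the scale. The range of $\gamma$ is the largest possible, since the constant $1/2$ has error $1/2$. No regularity of $\varphi$ is assumed. There are three main consequences.

- *Rates.* For every sequence $a_N\to0$, there is a learnable class all of whose approximations have worst-case Rademacher complexity $\Omega(a_N)$. For $a_N=N^{-\theta}$ with $\theta<1/2$, the class itself attains this rate.
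- *Ensembles.* There are classes with Rademacher complexity $O(N^{-1/2})$ that no weighted average of classes of bounded pseudo-dimension approximates. This happens at every unbounded growth rate of the fat-shattering dimension, however slow, and it cannot happen at a bounded one.
- *Performance prediction.* The lower bound applies to the hypothesis class of any learner, proper or not, that predicts the functions $f_r$ with error bounded below $1/2$ under all distributions.

The proof hides an arbitrary Boolean matrix at an arbitrarily fine scale, in such a way that every coarse approximation correlates with a copy of it. To do this without creating other complexity, we glue copies of the matrix along a negatively curved square complex. We also realize the resulting finite classes as branch-and-bound tree sizes. These are worst-case constructions, and we do not bound their size.

**Related research.** Pseudo-dimension bounds for algorithm configuration go back to Gupta and Roughgarden (2017). Balcan et al. (2018, 2021) derived such bounds from exact piecewise structure of the duals, and Equation (1) extends that approach to approximate structure. In empirical process theory, classes built from VC classes by averaging and taking limits are the classical source of uniform limit theorems (Dudley, 1987).

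The closest earlier results concern disambiguations of partial concept classes. Alon et al. (2021) constructed a learnable partial class with no completion of finite VC dimension, and asked whether large-margin halfspaces are another example. Blondal et al. (2025) proved the analogue for Littlestone dimension, and Bourneuf, Kiladjian, and Thomassé (2026) settled the question. Their theorem implies that the learnable class $f_r(x)=\angle(r,x)/\pi$ on the sphere of Hilbert space has no uniform approximation of finite pseudo-dimension. However, cutting by a random hyperplane writes that class as an average of classes of pseudo-dimension one. It therefore has Rademacher complexity $O(N^{-1/2})$, and it gives no obstruction to approximation by ensembles or by classes with fast rates. Ashlagi et al. (2026) used classes of rapidly growing fat-shattering dimension to rule out embeddings into Banach spaces. Such growth in a class does not by itself constrain its approximations, as the Lipschitz example shows.

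Our proof borrows several ideas. The triangle inequality is known to bound the dimension of near-versus-far problems in metric spaces (Ashlagi et al., 2026; Bourneuf et al., 2026). Passing from near pairs to far pairs through a chain of incidence structures is in the spirit of Lafforgue's (2008) proof of strong property (T). Finite structures that are locally tree-like appear in the work of Januszkiewicz and Świątkowski (2006) and Otto (2012), and Bourneuf et al. obtain them from the girth Ramsey theorem of Reiher and Rödl (2023). We need exactly balanced counts rather than a Ramsey property, and we get them from covering spaces and a theorem of Agol (2013).

## 2 Notation and background

### 2.1 Problem definition

A *class* is a family $\mathcal F=\{f_r\mid r\in\mathcal R\}$ of functions from a set $\mathcal X$ of instances to $[0,1]$. Its worst-case Rademacher complexity is

$$\mathfrak R_N(\mathcal F)=\sup_{x_1,\dots,x_N}\frac1N\,\mathbb E_{\sigma\sim\{-1,1\}^N}\Big[\sup_r\sum_{i=1}^N\sigma_if_r(x_i)\Big].$$

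The class *$\alpha$-shatters* $x_1,\dots,x_n$ if there are thresholds $t_1,\dots,t_n$ such that for every $S\subseteq[n]$, some $r$ has $f_r(x_i)\le t_i-\alpha$ for $i\in S$ and $f_r(x_i)\ge t_i+\alpha$ for $i\notin S$. The largest such $n$ is $\operatorname{fat}_\alpha(\mathcal F)$. The *pseudo-dimension* is $\operatorname{Pdim}(\mathcal F)=\sup_{\alpha>0}\operatorname{fat}_\alpha(\mathcal F)$.

We call $\mathcal F$ *learnable* if $\operatorname{fat}_\alpha(\mathcal F)<\infty$ for all $\alpha>0$. This is equivalent to distribution-free uniform convergence, also called the uniform Glivenko–Cantelli property (Alon et al., 1997). A *profile* is a non-increasing function $\varphi:(0,1]\to\{1,2,\dots\}$.

We use the following known facts. The first is immediate from the definitions. The other two follow from Dudley's entropy integral and the entropy bounds of Rudelson and Vershynin (2006).

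**Lemma 2.1.**

1. *If $\operatorname{fat}_\alpha(\mathcal F)\ge N$, then $\mathfrak R_N(\mathcal F)\ge\alpha$.*
2. *$\mathfrak R_N(\mathcal F)=O(\sqrt{\operatorname{Pdim}(\mathcal F)/N})$.*
3. *Suppose $\operatorname{fat}_\alpha(\mathcal F)\le K\alpha^{-p}$ for all $\alpha$. Then $\mathfrak R_N(\mathcal F)=O(N^{-1/2})$ if $p<2$, and $\mathfrak R_N(\mathcal F)=O(N^{-1/p})$ if $p>2$. The constants depend only on $K$ and $p$.*

### 2.2 Integer programming algorithm configuration

We follow the model of Balcan, Sandholm, and Vitercik (2020). An integer program (IP) maximizes a linear objective over a polyhedron, with some variables required to be binary. Branch-and-bound (B&B) repeatedly picks a leaf of its search tree and a free binary variable, and creates two children by fixing the variable to 0 and to 1. Each child lowers the value of the LP relaxation by some amount. For an infeasible child, this drop is defined to be a number larger than the $\ell_1$-norm of the objective vector.

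With parameter $r\in[0,1]$, B&B branches on the variable that maximizes

$$(1-r)\cdot(\text{larger drop})+r\cdot(\text{smaller drop}),$$

breaking ties by index. Performance is the number of nodes in the tree, capped at $\kappa$ and divided by $\kappa$.

## 3 Dual functions

The dual function of an instance $x$ is $f_x^*(r)=f_r(x)$, and $\mathcal F^*$ is the class of dual functions. Let $\mathcal G=\{g_r\mid r\in\mathcal R\}$ have the same instances and parameters as $\mathcal F$.

**Definition 3.1** (Balcan, Sandholm, and Vitercik, 2020). The dual class $\mathcal G^*$ *$(\gamma,\infty)$-approximates* $\mathcal F^*$ if $\|f_x^*-g_x^*\|_\infty\le\gamma$ for every $x\in\mathcal X$.

Models of solver performance are often averages of many simple models, so we allow these as approximations too.

**Definition 3.2.** An *ensemble of weight $W$* with members $\mathcal G_1,\mathcal G_2,\dots$ is a family $g_r=\sum_iw_i\,g_{i,r}$, where $\mathcal G_i=\{g_{i,r}\}$ are classes and $\sum_i|w_i|\le W$.

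Replacing the sum by an integral changes nothing below. If all members have pseudo-dimension at most $d$, the ensemble has Rademacher complexity $O(W\sqrt{d/N})$. It can then be used in Equation (1), even if its own pseudo-dimension is infinite.

Our lower bound needs much less than uniform approximation.

**Definition 3.3.** A *test* for $\mathcal F$ is a pair $(\mu^-,\mu^+)$ of finitely supported distributions on $\mathcal X\times\mathcal R$ such that $f_r(x)=0$ on the support of $\mu^-$ and $f_r(x)=1$ on the support of $\mu^+$. The *gap* of $\mathcal G$ on this test is

$$\operatorname{gap}(\mathcal G)=\mathbb E_{(x,r)\sim\mu^+}[g_r(x)]-\mathbb E_{(x,r)\sim\mu^-}[g_r(x)].$$

A $(\gamma,\infty)$-approximation has gap at least $1-2\gamma$ on every test.

## 4 Learnability without approximability

Section 4.1 states the main theorem and its consequences, and Section 4.2 proves it. Section 4.3 transfers the construction to integer programming. Section 4.4 contrasts it with approximation in the $L^p$-norm.

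### 4.1 Lower bounds for approximating classes

**Theorem 4.1.** *For every profile $\varphi$ there is a class $\mathcal F=\{f_r\mid r\in[0,1]\}$, each of whose duals is piecewise constant with finitely many pieces, with the following properties.*

1. *For all $\alpha\in(0,1]$, $\operatorname{fat}_\alpha(\mathcal F)\le300\,\varphi(\alpha)$.*
2. *For all $\alpha,\eta\in(0,1]$, there is a test for $\mathcal F$ such that every class $\mathcal G$ with $\operatorname{gap}(\mathcal G)\ge\eta$ has $\operatorname{fat}_{\eta\alpha/40}(\mathcal G)\ge\varphi(\alpha)$.*

*In particular, if $\mathcal G^*$ $(\gamma,\infty)$-approximates $\mathcal F^*$ with $\gamma<1/2$, then $\operatorname{fat}_{(1-2\gamma)\alpha/40}(\mathcal G)\ge\varphi(\alpha)$ for all $\alpha\in(0,1]$.*

We first apply the theorem to the quantity that appears in Equation (1).

**Corollary 4.2.** *Let $a_N\in(0,1]$ tend to zero. There is a learnable class $\mathcal F$ such that whenever $\mathcal G^*$ $(\gamma,\infty)$-approximates $\mathcal F^*$ with $\gamma<1/2$,*

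$$\mathfrak R_N(\mathcal G)\ge\frac{1-2\gamma}{40}\,a_N\qquad\text{for all }N.$$

*If $a_N=N^{-\theta}$ with $0<\theta<1/2$, then also $\mathfrak R_N(\mathcal F)=O(N^{-\theta})$.*

*Proof.* Take $\varphi(\alpha)=\max(\{1\}\cup\{N:a_N\ge\alpha\})$. Then $\varphi(a_N)\ge N$, so Theorem 4.1 and Lemma 2.1(1) give the lower bound. If $a_N=N^{-\theta}$, then $\varphi(\alpha)\le\alpha^{-1/\theta}$, and Lemma 2.1(3) gives the upper bound. ∎

By comparison, Equation (1) implies only $\mathfrak R_N(\mathcal G)\ge\mathfrak R_N(\mathcal F)-\gamma$, which is vacuous for large $N$.

A uniform Donsker class has $\operatorname{fat}_\alpha=O(\alpha^{-2})$ (Rudelson and Vershynin, 2006, Theorem 1.1). The profile $\lfloor\alpha^{-3}\rfloor$ therefore gives a uniform Glivenko–Cantelli class at $L^\infty$-distance at least $1/2$ from every uniform Donsker class.

We next turn to slowly growing profiles.

**Corollary 4.3.** *Let $\varphi$ be any unbounded profile with $\varphi(\alpha)\le1/\alpha$. The class $\mathcal F$ of Theorem 4.1 has $\mathfrak R_N(\mathcal F)=O(N^{-1/2})$. Yet for all finite $d$ and $W$ and all $\gamma<1/2$, no ensemble of weight $W$ whose members have pseudo-dimension at most $d$ is a $(\gamma,\infty)$-approximation of it.*

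*Proof.* The upper bound is Lemma 2.1(3). Assume without loss of generality that $W\ge1$. Choose $\alpha$ with $\varphi(\alpha)>d$, and take the test for $\alpha$ and $\eta=(1-2\gamma)/W$. The gap is linear, so an approximating ensemble has a member whose gap is at least $\eta$ in absolute value. Replacing its functions $g$ by $1-g$ if necessary, we find that this member has pseudo-dimension at least $\varphi(\alpha)>d$. ∎

The assumption that $\varphi$ is unbounded is necessary, because a class with a bounded profile has finite pseudo-dimension and approximates itself.

Finally, the approximation may depend on the distribution over instances.

**Corollary 4.4.** *Let $\mathcal F$ be the class of Theorem 4.1, let $\gamma<1/2$, and let $\mathcal H\subseteq[0,1]^{\mathcal X}$. Suppose that for every $r$ and every finitely supported distribution $\mathcal D$ on $\mathcal X$, some $h\in\mathcal H$ has $\mathbb E_{\mathcal D}|h(x)-f_r(x)|\le\gamma$. Then $\operatorname{fat}_{(1-2\gamma)\alpha/40}(\mathcal H)\ge\varphi(\alpha)$ for all $\alpha\in(0,1]$.*

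*Proof.* Take the test for $\alpha$ and $\eta=1-2\gamma$, and let $\mu=(\mu^-+\mu^+)/2$. For each $r$ of positive probability, choose $g_r\in\mathcal H$ with error at most $\gamma$ under the conditional distribution of $x$ given $r$. Choose the other $g_r\in\mathcal H$ arbitrarily. Then $(1-\operatorname{gap}(\mathcal G))/2=\mathbb E_\mu|g_r(x)-f_r(x)|\le\gamma$, so Theorem 4.1 applies to $\mathcal G\subseteq\mathcal H$. ∎

### 4.2 Hiding a matrix at a fine scale

Let $M:A\times B\to\{0,1\}$ be a finite non-constant matrix. We say that $M$ has *dimension at most $m$* if its rows, and also its columns, form a class of VC dimension at most $m$. For $g:A\times B\to[0,1]$, let $\Delta_M(g)$ be the average of $g$ over the 1-entries of $M$ minus its average over the 0-entries.

The main construction places $M$ at scale $1/L$, for any $L$.

**Theorem 4.5.** *Let $M$ be a finite non-constant matrix of dimension at most $m$, and let $L\ge1$ be an integer. There is a class $\mathcal F_{M,L}$, with finitely many instances and parameters and with values in $\{0,1/L,\dots,1\}$, and a test for it, such that:*

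1. *$\operatorname{fat}_\alpha(\mathcal F_{M,L})\le1$ for all $\alpha>1/L$.*
2. *$\operatorname{Pdim}(\mathcal F_{M,L})<100m$.*
3. *For every class $\mathcal G$, there are instances $(x_a)_{a\in A}$ and parameters $(r_b)_{b\in B}$ such that the matrix $g(a,b)=g_{r_b}(x_a)$ has $\Delta_M(g)\ge\operatorname{gap}(\mathcal G)/L$.*

*Proof sketch.* We glue together many copies of $M$, called blocks. In a block of type $\ell$, the 0-entries get the value $(\ell-1)/L$ and the 1-entries get the value $\ell/L$. Each 1-entry of a block of type $\ell<L$ is also a 0-entry of a block of type $\ell+1$, and conversely. The averages of $\Delta_M$ over the $L$ types then telescope to the gap, which gives Property 3.

To define the remaining values, we treat an entry of value $j/L$ as an edge of length $2^j$, and take the normalized logarithm of the path distance. The triangle inequality gives Property 1. If the blocks were glued along a tree, no entry would be shortcut, and any large shattered set could be traced to a single block, which would give Property 2. A finite tree has unglued entries at its leaves, so it cannot be used. We construct a finite gluing that is tree-like on every small set. The full proof is in Appendix B.1. ∎

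It remains to find a matrix for which even a tiny correlation forces shattering, with no loss in the dimension. For a prime $q$, let $A=\mathbb F_q^d\times\mathbb F_q$, and let $B$ be the set of affine functions $\mathbb F_q^d\to\mathbb F_q$. Define $M_{d,q}((s,z),b)=1$ if and only if $b(s)=z$.

If $b(s)=\langle u,s\rangle+c$, this condition says that $(s,1,-z)$ and $(u,c,1)$ are orthogonal. The vectors of a shattered set of rows or columns must be linearly independent, so $M_{d,q}$ has dimension at most $d+2$.

**Lemma 4.6.** *Fix $d\ge1$ and $\alpha>0$. For all sufficiently large primes $q$, if $g:A\times B\to[0,1]$ has $\Delta_{M_{d,q}}(g)\ge20\alpha$, then the functions $g(\cdot,b)$ $\alpha$-shatter $d$ points of $A$.*

*Proof sketch.* Otherwise the columns of $g$ fall into boundedly many clusters, and each column is close to its cluster's center on almost all rows. Incidence is too pseudorandom for the centers to detect. So a typical column must exceed its center on a positive fraction of its incident rows. Given $d$ such rows, for each subset we find a column in the same cluster that is high on the subset and close to the center on the other rows. The full proof is in Appendix B.2. ∎

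*Proof of Theorem 4.1.* For every integer $L\ge1$ and prime $q$, take the class $\mathcal F_{M,L}$ with $M=M_{\varphi(1/L),q}$. List these classes as $\mathcal F_1,\mathcal F_2,\dots$, and let $\mathcal X$ be the disjoint union of their instance sets. Split $(2^{-i},2^{-i+1}]$ into one interval for each parameter of $\mathcal F_i$. If $x$ and $r$ both belong to $\mathcal F_i$, define $f_r(x)$ as in $\mathcal F_i$. Otherwise set $f_r(x)=1$. Every dual has finitely many pieces.

Suppose $x_1,\dots,x_n$ are $\alpha$-shattered, with witnesses $r_S$. Each threshold has $t_i+\alpha\le1$. So $i\in S$ implies $f_{r_S}(x_i)<1$, and then $r_S$ and $x_i$ belong to the same listed class. Taking $S=[n]$ shows that all the points belong to one class. Taking the sets $S$ that contain $n$ shows that this class $\alpha$-shatters $x_1,\dots,x_{n-1}$. If its value of $L$ satisfies $\alpha>1/L$, then $n\le2$. Otherwise $n\le100(\varphi(1/L)+2)\le300\,\varphi(\alpha)$. This proves Property 1.

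Given $\alpha$ and $\eta$, let $L=\lceil1/\alpha\rceil\le2/\alpha$ and $d=\varphi(1/L)\ge\varphi(\alpha)$. Take $q$ large enough for Lemma 4.6 with dimension $d$ and scale $\eta\alpha/40$. Use the test of the corresponding class, with each parameter represented by one point of its interval. If $\operatorname{gap}(\mathcal G)\ge\eta$, then Theorem 4.5 gives a submatrix $g$ of $\mathcal G$ with

$$\Delta_M(g)\ge\frac\eta L\ge20\cdot\frac{\eta\alpha}{40}.$$

By Lemma 4.6, $\operatorname{fat}_{\eta\alpha/40}(\mathcal G)\ge d$. ∎

### 4.3 Integer programming lower bounds

The one-parameter branching rule of Section 2.2 can express every finite class.

**Lemma 4.7.** *Let $f_1,\dots,f_k$ map $\mathcal X$ to $\{0,1/L,\dots,1\}$. There are a surjection $j:[0,1]\to[k]$ and, for each $x\in\mathcal X$, an IP on which B&B with parameter $r$ builds a tree with exactly $7+4Lf_{j(r)}(x)$ nodes.*

The proof is in Appendix B.3.

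**Corollary 4.8.** *There is an absolute constant $C$ such that for every $d\ge4$, some finite set of IPs has the following properties with the cap $\kappa=4d+7$. Its tree-size class $\mathcal F$ satisfies $\mathfrak R_N(\mathcal F)\le C/\sqrt N$ for all $N$. Every class $\mathcal G$ whose dual $(1/3,\infty)$-approximates $\mathcal F^*$ has $\operatorname{Pdim}(\mathcal G)\ge d$.*

*Proof.* Take $q$ large enough for Lemma 4.6 with dimension $d$ and scale $1/(700d)$. Apply Lemma 4.7 to $\mathcal F_{M,L}$ with $M=M_{d,q}$ and $L=d$. The tree-size class is an affine image of $\mathcal F_{M,L}$ with slope $4d/\kappa<1$. Its fat-shattering dimension is at most 1 for $\alpha>1/d$ and is always at most $300d$. Hence it is at most $300/\alpha$, and Lemma 2.1(3) gives the first claim.

On the test of Theorem 4.5, the class $\mathcal G$ has gap at least $4d/\kappa-2/3>1/35$. It therefore has a submatrix with $\Delta_M\ge20/(700d)$, and Lemma 4.6 gives the second claim. ∎

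For these IPs, $O(1/\epsilon^2)$ samples suffice for accuracy $\epsilon$ with constant probability. Combining a uniform approximation with the pseudo-dimension bound of Lemma 2.1(2) gives nothing until there are $\Omega(\kappa)$ samples, whichever approximating class is chosen.

### 4.4 Approximability under the $L^p$-norm

For finite $p$, fine scales can always be discarded. The following statement is essentially known: it combines the entropy characterization of learnability (Dudley, Giné, and Zinn, 1991) with Assouad's (1983) duality. See also Kremer, Nisan, and Ron (1999) for the Boolean case. We include a proof in Appendix B.4.

**Proposition 4.9.** *Let $1\le p<\infty$. A class $\mathcal F$ is learnable if and only if for every $\gamma>0$ there is a $k$ with the following property. For every prior $\mathcal P$ on $\mathcal R$ under which the duals are measurable, some class $\mathcal G$ with $\operatorname{Pdim}(\mathcal G)\le k$ has $\|f_x^*-g_x^*\|_{L^p(\mathcal P)}\le\gamma$ for all $x$. Moreover, $k$ can be chosen to depend only on $p$, $\gamma$, and $\operatorname{fat}_{\gamma/32}(\mathcal F)$.*

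The two norms thus fail in opposite directions. Approximability in $L^p$ under one fixed prior is necessary for learnability, and Balcan, Sandholm, and Vitercik showed that it does not yield generalization bounds. Approximability in $L^\infty$ yields generalization bounds, and Theorem 4.1 shows that it is not necessary. The lower bound already holds for average error, provided that the instance and the parameter may be correlated.

## 5 Conclusions

We showed that every fat-shattering profile is attained, up to constants, by a class that no nontrivial uniform approximation can simplify. Learnability therefore cannot be explained in general by closeness to classes of finite pseudo-dimension, to ensembles of them, or to classes with any prescribed rate of convergence.

Our classes come from finite covers supplied by residual finiteness, and our IPs may have exponentially many constraints. We leave open how small such examples can be. It would also be useful to find structural conditions on an algorithm under which learnability does imply $L^\infty$-approximability by simple classes.

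## A Learning theory and geometry background

### A.1 Covering numbers

**Theorem A.1** (Alon et al., 1997; Anthony and Bartlett, 1999, Theorem 12.8). *There is an absolute constant $C$ such that the following holds. Let $d\ge1$, $\alpha\in(0,1]$, and $\operatorname{fat}_\alpha(\mathcal G)\le d$. Fix $n$ points. If every two functions in a subset of $\mathcal G$ differ by more than $8\alpha$ at one of these points, then the subset has size at most $\exp(Cd\ln^2(2n/\alpha))$.*

**Lemma A.2.** *For all $d\ge1$ and $\alpha,\delta\in(0,1]$, there is a $J=J(d,\alpha,\delta)$ such that the following holds. If $\operatorname{fat}_\alpha(\mathcal G)\le d$ and $\mathcal D$ is a distribution on the domain, then there are $h_1,\dots,h_J\in\mathcal G$ such that every $g\in\mathcal G$ has $\Pr_{\mathcal D}[|g-h_j|>8\alpha]\le\delta$ for some $j$.*

*Proof.* Suppose that $J\ge2$ functions pairwise differ by more than $8\alpha$ with probability more than $\delta$. Draw $n=\lceil2\ln J/\delta\rceil$ points from $\mathcal D$. Since $\binom J2e^{-\delta n}<1$, some outcome separates every pair. Theorem A.1 gives $\ln J\le Cd\ln^2(2n/\alpha)$, which bounds $J$ in terms of $d$, $\alpha$, and $\delta$. A maximal family of this kind has the required property. ∎

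### A.2 Square complexes

A square complex is obtained by gluing squares to a graph along closed paths of length four. The *link* of a vertex is the graph with one node for each incident edge and one edge for each corner of a square at that vertex. We use three published results.

**Theorem A.3** (Link condition; Bridson and Haefliger, 1999, Chapters II.4, II.5, and III.H.1). *Consider a finite connected complex made of Euclidean convex polygons, or of hyperbolic convex polygons, glued isometrically along edges. Suppose the angles along every cycle in every link sum to at least $2\pi$. In the Euclidean case, the universal cover is CAT(0). In the hyperbolic case, it is CAT($-1$), and the fundamental group is word-hyperbolic.*

**Theorem A.4** (Agol, 2013, Theorem 1.1 and Corollary 1.2). *A word-hyperbolic group that acts properly and cocompactly on a CAT(0) cube complex is residually finite. That is, every finite set of non-identity elements is disjoint from some normal subgroup of finite index.*

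Call two edges *parallel* if they are joined by a sequence of edges in which consecutive edges are opposite sides of a square.

**Lemma A.5** (Sageev, 1995; see also Haglund and Wise, 2008). *In a CAT(0) square complex, the 1-skeleton is a simple graph, and distinct edges at a vertex are never parallel. Every finite connected subgraph lies in a finite contractible subcomplex, its combinatorial convex hull, in which every edge is parallel to an edge of the subgraph.*

## B Proofs about learnability and approximability (Section 4)

### B.1 Proof of Theorem 4.5

Fix $M$, $m$, and $L$. Put $n=100m$ and $k=n2^{n+L}$.

**A labeled graph.** Let $E_0$ and $E_1$ be the sets of 0-entries and 1-entries of $M$. For $0\le j\le L$, let $W_j=E_1^j\times E_0^{L-j}$, a set of words of length $L$. For a word $u$, let $u^{(\ell)}$ be $u$ with its $\ell$-th letter replaced by a star.

We define a multigraph. Its vertices of *type* $\ell\in[L]$ are the pairs $(\epsilon,w)$ with $\epsilon\in\{+,-\}$ and $w\in E_1^{\ell-1}\times\{*\}\times E_0^{L-\ell}$. Its edges are as follows.

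- For $0<j<L$, each $u\in W_j$ and each sign $\epsilon$ give an edge of *level* $j$ between $(\epsilon,u^{(j)})$ and $(\epsilon,u^{(j+1)})$.
- Each $u\in W_0$ gives an edge of level 0 between $(+,u^{(1)})$ and $(-,u^{(1)})$.
- Each $u\in W_L$ gives an edge of level $L$ between $(+,u^{(L)})$ and $(-,u^{(L)})$.

Label each end of an edge with the letter that was starred there. The graph has two properties.

- **(G1)** At a vertex of type $\ell$, every label $e\in A\times B$ occurs exactly once, on an edge of level $\ell-1+M(e)$.
- **(G2)** The ends of an edge of level $j$ have types $\max\{j,1\}$ and $\min\{j+1,L\}$.

Both properties pass to covering graphs and to connected components. Free groups are residually finite, so a finite graph has finite covers of arbitrarily large girth. Fix a finite connected graph $\Gamma$ of girth more than $2k$ that satisfies (G1) and (G2), and let $V$ be its vertex set. All types and levels occur in $\Gamma$, because $M$ is not constant.

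**A square complex.** Define graphs $\Gamma^A$ on $V\times A$ and $\Gamma^B$ on $V\times B$. An edge $vv'$ of $\Gamma$, labeled $(a,b)$ at $v$ and $(a',b')$ at $v'$, contributes the edge $(v,a)(v',a')$ to $\Gamma^A$ and the edge $(v,b)(v',b')$ to $\Gamma^B$. A cycle in either graph projects to a closed walk in $\Gamma$ with no repeated edge. So both graphs have girth more than $2k$.

The complex $\Sigma_0$ has three kinds of vertices: *blocks*, which are the elements of $V$; *instances*, which are the components of $\Gamma^A$; and *parameters*, which are the components of $\Gamma^B$. We call instances and parameters *terminals*. Each pair $(v,a)$ is an edge joining $v$ to the component $x(v,a)$ that contains the pair. Likewise, each pair $(v,b)$ is an edge joining $v$ to its component $r(v,b)$. For each edge $vv'$ of $\Gamma$ as above, attach a square along

$$(v,a),\ (v',a'),\ (v',b'),\ (v,b),$$

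and give it the level of $vv'$. Its corners are, in order, a block, an instance, a block, and a parameter.

By (G1), the link of a block is the complete bipartite graph on $A$ and $B$. The link of a terminal is the corresponding component of $\Gamma^A$ or $\Gamma^B$, which has girth more than $2k\ge6$. All links have girth at least four, so the universal cover $\widetilde\Sigma$ is a CAT(0) square complex by Theorem A.3.

We may instead make each square a hyperbolic rhombus, with angles $\pi/2$ at its blocks and $\pi/3$ at its terminals. Such a rhombus consists of four hyperbolic triangles with angles $\pi/2$, $\pi/4$, and $\pi/6$. The link condition still holds, so $\pi_1(\Sigma_0)$ is word-hyperbolic. By Theorem A.4, it is residually finite.

Choose one lift to $\widetilde\Sigma$ of each vertex of $\Sigma_0$. Only finitely many non-identity deck transformations move one of these lifts by graph distance at most $2k$. Take a normal subgroup of finite index that avoids them. By normality, its non-identity elements move every vertex by more than $2k$. Let $\Sigma$ be the quotient of $\widetilde\Sigma$ by this subgroup.

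The complex $\Sigma$ is a finite connected cover of $\Sigma_0$, and it inherits the kinds, types, labels, and levels. Every closed edge path of length at most $2k$ in $\Sigma$ lifts to a closed path in $\widetilde\Sigma$. In particular, the neighbors $x(v,a)$ and $r(v,b)$ of a block $v$ of $\Sigma$ are all distinct.

**The class.** Let $\mathcal X$ and $\mathcal R$ be the instances and parameters of $\Sigma$. Define a weighted graph $\Lambda$ on $\mathcal X\cup\mathcal R$ by placing a clique on the neighbors of each block $v$. If $v$ has type $\ell$, then the edge between $x(v,a)$ and $r(v,b)$ has length $2^{\ell-1+M(a,b)}$. Its edges between two instances or two parameters have length $2^{\ell-1}$. Lengths in one clique are within a factor of two of each other, so they satisfy the triangle inequality.

Let $\rho$ be the shortest-path metric of $\Lambda$. The class $\mathcal F_{M,L}$ is defined by

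$$f_r(x)=\frac1L\min\{L,\lfloor\log_2\rho(x,r)\rfloor\}.$$

**Local tree structure.** Let $U$ be a connected subgraph of $\Lambda$ with at least one and at most $k$ edges. Replace each edge by the two-edge path through its block. The result is a connected subgraph of $\Sigma$ with at most $2k$ edges, so it lifts to $\widetilde\Sigma$. Let $K$ be the convex hull of the lift, and identify the vertices of $U$ with their lifts.

Define a weighted graph $\Lambda_K$ on the terminals of $K$ by placing a clique, with the same lengths as before, on the neighbors in $K$ of each block of $K$. Let $\rho_K$ and $\rho_U$ be the path metrics of $\Lambda_K$ and $U$. Paths in $U$ lift to $\Lambda_K$, and paths in $\Lambda_K$ project to $\Lambda$. So on the vertices of $U$,

$$\rho\le\rho_K\le\rho_U. \tag{2}$$

Give each vertex of $K$ a *bag*. The bag of a terminal $z$ is $\{z\}$, and the bag of a block is its set of neighbors in $K$.

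**Lemma B.1.** *There is a tree $T$ on the vertices of $K$ such that:*

1. *For each terminal, the nodes whose bags contain it form a subtree.*
2. *The bags of two adjacent nodes intersect either in one terminal, or in one instance and one parameter. In the second case both nodes are blocks, and their cliques give this pair the same length.*
3. *For two distinct terminals in the bag of a block $v$, the distance $\rho_K$ equals the length of their edge in the clique of $v$.*

*Proof.* By Lemma A.5, the edges of $K$ fall into at most $2k$ parallelism classes, so every vertex has degree at most $2k$ in $K$. The link in $K$ of a terminal thus has at most $2k$ nodes and girth more than $2k$. It is therefore a forest. Its nodes correspond to the neighboring blocks.

We define $T$ as follows. For each square of $K$, join its two blocks. For each terminal $z$ and each component of its link in $K$, join $z$ to one block of that component.

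Let $T_z$ consist of the edges of $T$ at $z$ and the edges that come from squares with corner $z$. This subgraph is connected, and its nodes are exactly those whose bags contain $z$. Since $K$ is connected, it follows that $T$ is connected.

Let $K$ have $n_0$ vertices, $n_1$ edges, and $n_2$ squares. Every edge has one terminal end, and every square has two terminal corners. So the links of the terminals have $n_1$ nodes and $2n_2$ edges in total. As they are forests, they have $n_1-2n_2$ components. Hence $T$ has $n_1-n_2$ edges. Since $K$ is contractible, $n_0-n_1+n_2=1$. Thus $T$ has $n_0-1$ edges, and it is a tree. This proves part 1.

Because $T$ is a tree and $T_z$ is connected, a terminal $z$ lies in the bags at both ends of an edge of $T$ exactly when that edge belongs to $T_z$. So the intersection is a single terminal for an edge at a terminal, and it is the pair of terminal corners for an edge that comes from a square. If the square has level $j$, then by (G1) both cliques give this pair length $2^j$. This proves part 2.

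For part 3, root $T$ at $v$, and take a walk in $\Lambda_K$ between two terminals in the bag of $v$. We remove leaves $u\ne v$ one at a time, and modify the walk so that it uses only the cliques of the remaining nodes.

Consider a maximal run of edges from the clique of $u$. Each of its endpoints also lies in the bag of another remaining node. By part 1, each therefore lies in the bag of the parent of $u$. If the endpoints coincide, delete the run. Otherwise, part 2 and the triangle inequality in the clique of $u$ let us replace the run by an edge of the parent's clique that is no longer.

At the end, the walk lies in the clique of $v$, where the direct edge is a shortest path. ∎

**Claim B.2.** *If $x$ and $r$ are the terminal corners of a square of $\Sigma$ of level $j$, then $f_r(x)=j/L$.*

*Proof.* The two terminals are joined by an edge of length $2^j$. All lengths are at least 1, so a shortest path between them has at most $2^L$ edges. Let $U$ be the union of the edge and this path. Lemma B.1(3) and Equation (2) give

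$$2^j=\rho_K(x,r)\le\rho_U(x,r)=\rho(x,r)\le2^j.\qquad∎$$

**Proof of Property 1.** Suppose $x_1,x_2$ are $\alpha$-shattered with thresholds $t_1\le t_2$, and let $u=\lfloor L(t_2-\alpha)\rfloor$. Since $t_2+\alpha\le1$, we have $u<L$. So for either $i$, the inequality $f_r(x_i)\le t_i-\alpha$ implies $\rho(x_i,r)<2^{u+1}$.

Let $r$ be the witness for $S=\{1,2\}$, and let $r'$ be the witness for $S=\{1\}$. Then

$$\rho(x_2,r')\le\rho(x_2,r)+\rho(r,x_1)+\rho(x_1,r')<2^{u+3}.$$

Hence $t_2+\alpha\le f_{r'}(x_2)\le(u+2)/L\le t_2-\alpha+2/L$, which gives $\alpha\le1/L$.

**Proof of Property 2.** Suppose $x_1,\dots,x_n$ are shattered at some positive scale, with thresholds $t_i$ and witnesses $r_S$. Then $0<t_i<1$. Setting $\theta_i=2^{\lfloor Lt_i\rfloor+1}\le2^L$, we have $i\in S$ if and only if $\rho(x_i,r_S)<\theta_i$.

Let $U$ be the union of one shortest path from $x_i$ to $r_S$ for every $S$ and every $i\in S$. It has at most $k$ edges, and it is connected through $r_{[n]}$. Form $K$ and $T$ as above. By Equation (2), for every nonempty $S$,

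$$S=\{i:\rho_K(x_i,r_S)<\theta_i\}. \tag{3}$$

Choose a node $c$ of $T$ such that each component of $T-c$ contains at most $n/2$ of the nodes $x_i$. We call these components *branches*. For a terminal $z\ne c$, let $\pi(z)$ be the intersection of the bag of $c$ with the bag of the next node on the path from $c$ to $z$. If $c$ is a terminal, let $\pi(c)=\{c\}$. Each set $\pi(z)$ contains at most one instance and at most one parameter.

Every edge of $\Lambda_K$ lies in a bag, so by Lemma B.1(1) the bags form a tree decomposition of $\Lambda_K$. Hence if $z$ and $z'$ are not in a common branch, every path from $z$ to $z'$ meets $\pi(z)$, and at that point or later it meets $\pi(z')$. For such a pair, $\rho_K(z,z')$ equals

$$D(z,z')=\min_{p\in\pi(z),\ p'\in\pi(z')}\big[\rho_K(z,p)+\rho_K(p,p')+\rho_K(p',z')\big].$$

For nonempty $S$, define $P_S=\{i:D(x_i,r_S)<\theta_i\}$. By Equation (3), $P_S$ agrees with $S$ except on the set $I_S$ of indices $i$ for which $x_i$ and $r_S$ share a branch. There are at most $n+1$ possibilities for $I_S$, and each has size at most $n/2$. Since $S$ is determined by $P_S$, $I_S$, and $S\cap I_S$,

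$$2^n-1\le(n+1)\,2^{n/2}\cdot|\{P_S:S\neq\emptyset\}|. \tag{4}$$

We now count the sets $P_S$. Each is a union of at most two sets of the form

$$Q(p',s)=\Big\{i:\min_{p\in\pi(x_i)}\big[\rho_K(x_i,p)+\rho_K(p,p')\big]+s<\theta_i\Big\},$$

where $p'$ is in the bag of $c$ and $s\in\mathbb R$. Let $Z=\bigcup_i\pi(x_i)$, which contains at most $n$ instances and at most $n$ parameters. The set $Q(p',s)$ depends on $p'$ only through the vector $(\rho_K(p,p'))_{p\in Z}$. For a fixed vector, the sets are nested as $s$ varies, so there are at most $n+1$ of them.

At most $2n$ vectors arise from $p'\in Z$. If $p'\notin Z$, then $c$ is a block. By Lemma B.1(3), the vector is then determined by whether $p'$ is an instance or a parameter, together with the restriction to $Z$ of the corresponding row or column of $M$. The Sauer–Shelah lemma leaves at most $2(en/m)^m\le2\cdot272^m$ possibilities.

Since $2n\le272^m$ and $n+1\le101^m$, there are at most $3\cdot272^m\cdot101^m<2^{17m}$ sets $Q(p',s)$. Equation (4) becomes

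$$2^{100m}-1\le2^{7m}\cdot2^{50m}\cdot2^{34m}=2^{91m},$$

which is a contradiction.

**Proof of Property 3.** Let $\mu_j$ be the distribution of the pair of terminal corners of a uniformly random square of $\Sigma$ of level $j$. By Claim B.2, $(\mu_0,\mu_L)$ is a test.

Fix $\ell\in[L]$ and $i\in\{0,1\}$. A block of type $\ell$ and an entry of $E_i$ determine a square of level $\ell-1+i$. By (G1) and (G2), every square of that level arises equally often in this way. For a block $v$, write $g^v(a,b)=g_{r(v,b)}(x(v,a))$. Averaging over the blocks of type $\ell$ gives

$$\mathbb E_v[\Delta_M(g^v)]=\mathbb E_{\mu_\ell}[g_r(x)]-\mathbb E_{\mu_{\ell-1}}[g_r(x)].$$

The sum of these quantities over $\ell\in[L]$ is $\operatorname{gap}(\mathcal G)$. So some block has $\Delta_M(g^v)\ge\operatorname{gap}(\mathcal G)/L$. This completes the proof of Theorem 4.5. ∎

### B.2 Proof of Lemma 4.6

We may assume $\alpha\le1/20$. Let $\delta=\alpha^d/(d2^{d+1})\le\alpha/4$, and let $J=J(d,\alpha,\delta)$ be as in Lemma A.2. Take any prime $q$ with $J/\sqrt q<\delta$. Suppose, for a contradiction, that $\Delta_{M_{d,q}}(g)\ge20\alpha$ and that the columns of $g$ do not $\alpha$-shatter $d$ points.

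Apply Lemma A.2 with the uniform distribution on $A$. We obtain functions $h_1,\dots,h_J:A\to[0,1]$ and a cluster $j(b)\in[J]$ for each column, such that the set

$$\operatorname{Bad}(b)=\{a:|g(a,b)-h_{j(b)}(a)|>8\alpha\}$$

has density at most $\delta$ in $A$.

Draw $b\in B$ and $s_1,\dots,s_d\in\mathbb F_q^d$ uniformly and independently, and let $a_i=(s_i,b(s_i))$. Each pair $(a_i,b)$ is a uniformly random 1-entry. For $S\subseteq[d]$, write $a_S=(a_i)_{i\in S}$. Let $a$ be a further independent uniform element of $A$.

**Claim B.3.** *For every $S\subseteq[d]$, every $i\in[d]\setminus S$, and every function $\psi$ with values in $[0,1]$,*

$$\big|\mathbb E\,\psi(j(b),a_S,a_i)-\mathbb E\,\psi(j(b),a_S,a)\big|<\delta.$$

*Proof.* Condition on $a_S$. Then $b$ is uniform among the affine functions through these points, and $s_i$ is uniform and independent of $b$. For fixed $j$, define

$$\xi^j_s=\psi(j,a_S,(s,b(s)))-\mathbb E_{z\in\mathbb F_q}\,\psi(j,a_S,(s,z)).$$

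The conditional difference of the two expectations is $\mathbb E_b\mathbb E_s\,\xi_s^{j(b)}$. Its absolute value is at most $\sum_j\mathbb E_b|\mathbb E_s\,\xi^j_s|$.

Suppose $s'$ lies outside the affine span of $s$ and the points $s_t$ with $t\in S$. Then $b(s')$ is uniform and independent of $b(s)$, so $\mathbb E_b[\xi^j_s\xi^j_{s'}]=0$. This span is generated by at most $d$ points, so it contains at most a $1/q$ fraction of $\mathbb F_q^d$. Since $|\xi^j_s|\le1$, we get $\mathbb E_b(\mathbb E_s\,\xi^j_s)^2\le1/q$. By the Cauchy–Schwarz inequality, the difference is at most $J/\sqrt q<\delta$. ∎

We first show that $g$ exceeds its cluster center on many 1-entries. A $1/q$ fraction of all entries are 1-entries, and $1/q<\delta$. Using in turn the hypothesis, the density of the bad sets, and Claim B.3 with $S=\emptyset$,

$$\begin{aligned}\mathbb E\,g(a_1,b)&\ge\mathbb E\,g(a,b)+20\alpha-\delta\\&\ge\mathbb E\,h_{j(b)}(a)+12\alpha-2\delta\\&\ge\mathbb E\,h_{j(b)}(a_1)+12\alpha-3\delta\\&\ge\mathbb E\,h_{j(b)}(a_1)+11\alpha.\end{aligned}$$

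Call an entry $(a',b')$ *high* if $g(a',b')\ge h_{j(b')}(a')+10\alpha$. Since $g(a',b')-h_{j(b')}(a')\le1$, the entry $(a_1,b)$ is high with probability at least $\alpha$. Given $b$, the rows $a_i$ are independent and identically distributed. By Jensen's inequality, all $d$ entries $(a_i,b)$ are high with probability at least $\alpha^d$.

For each $S\subseteq[d]$, we define a column $b_S$ as a deterministic function of $(j(b),a_S)$. It is the first column in cluster $j(b)$ whose entries in the rows $a_i$ with $i\in S$ are all high. If there is no such column, it is the first column of $B$.

For $i\notin S$, apply Claim B.3 to the indicator that a row lies in $\operatorname{Bad}(b_S)$. This gives $\Pr[a_i\in\operatorname{Bad}(b_S)]<2\delta$. The union of these events over all $S$ and all $i\notin S$ has probability less than $d2^d\cdot2\delta=\alpha^d$.

So there is an outcome in which all entries $(a_i,b)$ are high and none of these events occurs. In this outcome, $b$ itself is a candidate for every $b_S$. Hence each $b_S$ lies in the cluster $j=j(b)$, and

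$$g(a_i,b_S)\ge h_j(a_i)+10\alpha\quad(i\in S),\qquad g(a_i,b_S)\le h_j(a_i)+8\alpha\quad(i\notin S).$$

Thus $a_1,\dots,a_d$ are $\alpha$-shattered with thresholds $h_j(a_i)+9\alpha$, which is a contradiction. ∎

### B.3 Proof of Lemma 4.7

For $j\in[k]$, let $\tau_j=j/k$, $\lambda_j=4-\tau_j^2$, and $\sigma_j=\tau_j(2-\tau_j)$. Then $0<\sigma_j<\lambda_j<4$. The line $(1-r)\lambda_j+r\sigma_j$ is tangent to the parabola $(2-r)^2$ at $r=\tau_j$, so at that point it is the unique highest of the $k$ lines. Let $j(r)$ be the first index of a highest line at $r$. This map is surjective.

Fix $x$, and let $t_j=1+Lf_j(x)$. The binary variables are *selectors* $y_1,\dots,y_k$ and, for each $j$, *chain variables* $w_{j,1},\dots,w_{j,t_j}$. Call a partial assignment $\xi$ *dead* if for some $j$ it fixes $y_j$, and it either sets some $w_{j,i}$ to 1 or fixes all the $w_{j,i}$. Otherwise call it *live*. Extensions of dead assignments are dead, and all full assignments are dead. Define

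$$\operatorname{cost}(\xi)=\#\{\text{fixed variables}\}+\sum_{j:\,y_j\text{ fixed}}\Big(\lambda_jy_j+\sigma_j(1-y_j)+4\,\#\{i:w_{j,i}\text{ fixed}\}\Big).$$

The cost strictly increases under extension. Let $H\ge5$ be an upper bound on all costs, and let $z^\xi$ extend $\xi$ by the value $1/2$ on the free variables. The IP has one additional continuous variable, which it maximizes. The feasible region of its relaxation is the convex hull of the points $(z^\xi,-\operatorname{cost}(\xi)/H)$ over all live $\xi$.

Fixing variables according to $\xi$ cuts out the face spanned by the points of the live extensions of $\xi$. So the LP at $\xi$ is infeasible if $\xi$ is dead. Otherwise its unique optimum is the point of $\xi$, which is fractional. There is no integral solution, so B&B discards a node only when it is infeasible, and the order of node selection is irrelevant. We measure drops in units of $1/H$. An infeasible child then has drop more than $H\ge5$.

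At the root, the selector $y_j$ has score $1+(1-r)\lambda_j+r\sigma_j$, and every chain variable has score 1. So B&B branches on $y_j$ for $j=j(r)$, and both children are live.

Now consider a live node that fixes only $y_j$ and some of its chain variables. A free variable $w_{j,i}$ has score at least 5. Every other selector has score less than 5, and every other chain variable has score 1. So B&B branches on some $w_{j,i}$. The child with $w_{j,i}=1$ is dead, and the other child is live unless the chain is exhausted.

Each child of the root therefore has a subtree with $1+2t_j$ nodes. The whole tree has $3+4t_j=7+4Lf_j(x)$ nodes. ∎

### B.4 Proof of Proposition 4.9

Suppose $\mathcal F$ is learnable. We may assume $\gamma\le1$. Let $\alpha=\gamma/16$ and $n=\operatorname{fat}_{\alpha/2}(\mathcal F)+1$. We claim that $\operatorname{fat}_\alpha(\mathcal F^*)<\lceil1/\alpha\rceil2^n$.

Otherwise, $2^n$ of the shattered parameters have thresholds in one interval of length $\alpha$, so they are $(\alpha/2)$-shattered with a common threshold. Index them by the subsets of $[n]$. For each $i$, choose an instance whose dual is low exactly on the subsets that contain $i$. These $n$ instances are $(\alpha/2)$-shattered by $\mathcal F$, which is a contradiction.

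Now apply Lemma A.2 to $\mathcal F^*$ and $\mathcal P$ with $\delta=(\gamma/2)^p$, and let $g_x^*$ be the function $h_j$ assigned to $f_x^*$. Then

$$\|f_x^*-g_x^*\|_{L^p(\mathcal P)}\le8\alpha+\delta^{1/p}=\gamma.$$

The class $\mathcal G$ has at most $J$ distinct duals, so $\operatorname{Pdim}(\mathcal G)\le J$.

Conversely, suppose the approximation property holds and $\mathcal F$ $\alpha$-shatters $x_1,\dots,x_n$. Index the witnesses as $r_\sigma$ for $\sigma\in\{-1,1\}^n$, so that $r_\sigma$ is high exactly where $\sigma_i=1$. Let $\mathcal P$ be uniform on the witnesses, and take $k$ and $\mathcal G$ for $\gamma=\alpha/2$. Then

$$\mathfrak R_n(\mathcal G)\ge\frac1n\,\mathbb E_\sigma\sum_i\sigma_ig_{r_\sigma}(x_i)\ge\alpha-\gamma=\frac\alpha2.$$

Lemma 2.1(2) gives $n=O(k/\alpha^2)$, so $\operatorname{fat}_\alpha(\mathcal F)$ is finite. ∎
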